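\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\OSF}{\mathrm{OSF}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title[Oscillations of asymptotic condition numbers]{Oscillations of asymptotic
condition numbers for real linear ordinary differential equations: a short proof
for the Euclidean norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper concerns the relative sensitivity to the initial value of a real linear
equation $y'(t)=Ay(t)$, measured in the Euclidean norm, when the rightmost
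eigenvalues of $A$ are one complex conjugate pair, each with a single Jordan block
of maximum order. For generic initial values and perturbations, the pointwise and
directional condition numbers are asymptotic to periodic functions of time. Maset
determined how the maxima and minima of their oscillating terms vary with the data,
through a long study of branches of stationary points. We give a short,
self-contained proof of his theorems. The monotonicity comes from the triangle
inequality on the circle, and the only delicate extreme value is read off from the
vertex of a parabola.
\end{abstract}

\maketitle

\section{Introduction}

Let $A\in\R^{n\times n}$, and let $y(t)=\e^{tA}y_0$ solve the Ordinary Differential
Equation (ODE)
\begin{equation}\label{ode}
y'(t)=Ay(t),\qquad y(0)=y_0\in\R^n\setminus\{0\}.
\end{equation}
We write $\|\cdot\|$ for the Euclidean norm and for the matrix norm that it induces,
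and $\widehat u=u/\|u\|$ for a non-zero row or column vector $u$. If $y_0$ is
replaced by $y_0+\varepsilon\|y_0\|\widehat z_0$, with $\varepsilon>0$ and
$\widehat z_0$ a real unit vector, the relative error $\varepsilon$ has been
multiplied at time $t$ by
\[
K(t,y_0,\widehat z_0):=\frac{\|\e^{tA}\widehat z_0\|}{\|\e^{tA}\widehat y_0\|}.
\]
The largest such factor, over all $\widehat z_0$, is
\[
K(t,y_0):=\frac{\|\e^{tA}\|}{\|\e^{tA}\widehat y_0\|}.
\]
These are the \emph{directional pointwise} and the \emph{pointwise condition
numbers} of the map $y_0\mapsto\e^{tA}y_0$. See \cite{BC} for the general notion.

Their behavior as $t\to+\infty$ was studied by Maset \cite{M0,M1}. Suppose that the
rightmost eigenvalues of $A$ are one complex conjugate pair, each with a single
Jordan block of maximum order. For generic $y_0$ and $\widehat z_0$, each condition
number is then asymptotic to a constant \emph{oscillation scale factor} times a
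periodic \emph{oscillating term}. The maximum and the minimum in time of the
oscillating term depend on the data through one angle. The central result of
\cite{M1} (Theorems 23 and 24 there, resting on Theorem 29) concerns $K(t,y_0)$. It
says that these two extreme values are monotonic as the angle goes from $0$ to
$\pi/2$, and it gives them explicitly at both ends.

The proof in \cite{M1}, which is the only one known to us, takes up the appendices
of that paper. It follows the stationary points of a quotient along branches given
by the implicit function theorem, shows that the branches are finitely many, and
examines how they start and how they join. It also solves several trigonometric
systems, and it reaches two exceptional curves of parameters by a limiting argument.

Our aim is to prove the same result, Theorem~\ref{main} below, from two elementary
facts.
\begin{itemize}
\item If two positive even functions on the circle decrease away from the origin,
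then the maximum of their quotient grows, and its minimum falls, as one function is
rotated against the other from $0$ to $\pi$. Two applications of this fact give all
the monotonicity and two of the four end values.
\item At the angle $0$, the reciprocal of the quotient to be optimized is a quadratic
polynomial in a suitable variable. The other two end values are obtained from the
extremes of a parabola on an interval.
\end{itemize}
No derivative is taken, and the exceptional curves need no separate treatment. The
argument also shows that the monotonicity is strict whenever the functions are not
constant, and it yields the directional result \cite[Theorems 20 and 21]{M1} in a few
lines.

The statements of the theorems and the reduction to trigonometric quotients are due
to Maset. We include a condensed form of his reduction, so that no result of
\cite{M0,M1} is assumed. The two facts above rest on classical ideas. The first is an
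analogue, for maxima on the circle, of Wintner's theorem that convolution preserves
symmetric unimodality \cite{Wi}, and we claim no novelty for it as an abstract
statement. The second comes from the parametric method of fractional programming of
Jagannathan \cite{Ja} and Dinkelbach \cite{Di}. Our contribution is to show that
these ideas replace the whole analysis of stationary points. For related questions,
see \cite{FM} on componentwise relative errors in \eqref{ode}, and \cite{Ka,VL} on
perturbations of the matrix $A$.

\subsection{Plan of the paper}

Sections \ref{norms} and \ref{acn} pass from the ODE to explicit formulas for the
oscillating terms. Section~\ref{functions} proves the two lemmas.
Section~\ref{terms} deduces the theorems and gives an example.
Section~\ref{conclusion} sums up. A reader who knows \cite{M1} needs only the
definitions \eqref{pf} and Sections \ref{functions} and \ref{terms}.

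\section{The norms $\|\Theta(t)u\|$ and $\|\Theta(t)\|$}\label{norms}

\subsection{The matrix $\Theta(t)$}\label{setting}

Throughout, we assume that the eigenvalues of $A$ of largest real part are exactly
$\lambda=r+\ii\omega$ and $\overline\lambda$, with $\omega>0$, and that $\lambda$ has
only one Jordan block of maximum order $k$. A pair of simple eigenvalues is the case
$k=1$.

Fix a Jordan basis for $A$. Let $v$ be the first vector in the longest chain of
$\lambda$. Let $w$ be the row of the inverse of the basis matrix that corresponds to
the last vector in this chain. Then $Av=\lambda v$ and $wA=\lambda w$. The leading
term contributed to $\e^{tA}$ by $\lambda$ is $\e^{\lambda t}t^{k-1}vw/(k-1)!$. Since
$A$ is real, $\overline\lambda$ contributes the conjugate term. Hence
\begin{equation}\label{expansion}
\e^{tA}=2\|v\|\|w\|\,\frac{t^{k-1}\e^{rt}}{(k-1)!}\,\bigl(\Theta(t)+o(1)\bigr),
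\qquad t\to+\infty,
\end{equation}
where
\[
\Theta(t):=\re\bigl(\e^{\ii\omega t}\,\widehat v\,\widehat w\bigr)\in\R^{n\times n}.
\]

\subsection{Notations}

We use the polar forms
\[
\widehat v^{\,T}\widehat v=V\e^{\ii\delta},\qquad
\widehat w\,\widehat w^{\,T}=W\e^{2\ii\theta},\qquad
\widehat wu=|\widehat wu|\,\e^{\ii\gamma(u)},\quad u\in\R^n,
\]
where $T$ is transposition without conjugation, and an angle is arbitrary if its
modulus is zero. The vectors $v$ and $\overline v$ are eigenvectors for distinct
eigenvalues, so they are linearly independent. The same holds for $w$ and
$\overline w$. By the Cauchy--Schwarz inequality, $V,W\in[0,1)$.

We put $\Omega(t):=2(\omega t+\theta)+\delta$ and, for $x\in\R$,
\begin{equation}\label{pf}
p_V(x):=1+V\cos x,\qquad
f(x):=\max_{\alpha\in\R}\frac{1+V\cos(x+\alpha)}{1-W\cos\alpha}.
\end{equation}
In \cite{M1}, the quantities $V,W,\theta,\gamma$ carry the index $1$, and $f$ is
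called $f^{\max}_{V_1W_1}$.

\subsection{Expressions for the norms}

\begin{proposition}\label{normprop}
For $t\in\R$ and $u\in\R^n$,
\begin{align}
\|\Theta(t)u\|^2&=\tfrac12\,|\widehat wu|^2\;
p_V\bigl(\Omega(t)+2(\gamma(u)-\theta)\bigr),\label{vec}\\
\|\Theta(t)\|^2&=\tfrac14\,(1-W^2)\,f(\Omega(t)).\label{mat}
\end{align}
\end{proposition}

\begin{proof}
Every $z\in\mathbb C^n$ satisfies $2\|\re z\|^2=\|z\|^2+\re(z^Tz)$. The choice
$z=\e^{\ii\omega t}(\widehat wu)\widehat v$ gives \eqref{vec}.

Write $\e^{-\ii\theta}\widehat w=a^T+\ii b^T$ with $a,b\in\R^n$. Then
$\|a\|^2+\|b\|^2=1$ and $\|a\|^2-\|b\|^2+2\ii a^Tb=W$, so
\begin{equation}\label{ab}
a^Tb=0,\qquad \|a\|^2=\frac{1+W}2,\qquad \|b\|^2=\frac{1-W}2.
\end{equation}
The matrix $\Theta(t)$ vanishes on the orthogonal complement of the plane spanned by
$a$ and $b$, so its norm can be computed on that plane. Up to positive multiples, the
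non-zero vectors of the plane are
\[
u=\frac{\cos\psi}{\|a\|^2}\,a+\frac{\sin\psi}{\|b\|^2}\,b,\qquad\psi\in\R.
\]
For such $u$, we have $\widehat wu=\e^{\ii(\theta+\psi)}$ and
$\|u\|^2=2(1-W\cos2\psi)/(1-W^2)$. Divide \eqref{vec} by $\|u\|^2$ and maximize over
$\alpha=2\psi$ to obtain \eqref{mat}.
\end{proof}

\begin{remark}\label{axes}
By \eqref{ab}, $\widehat w$ maps the unit ball of $\R^n$ onto a filled ellipse with
semi-axes $\|a\|\e^{\ii\theta}$ and $\ii\|b\|\e^{\ii\theta}$. Thus $\theta$ is the
inclination of the major axis, which is its definition in \cite{M1}. Also,
$\widehat a$ and $\widehat b$ are first and second right singular vectors of the
matrix with rows $\re\widehat w$ and $\im\widehat w$.
\end{remark}

\section{Asymptotic condition numbers}\label{acn}

For $wy_0\ne0$ and $w\widehat z_0\ne0$, the oscillation scale factors are
\[
\OSF(y_0,\widehat z_0):=\frac{|\widehat w\widehat z_0|}{|\widehat w\widehat y_0|},
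\qquad \OSF(y_0):=\frac1{|\widehat w\widehat y_0|},
\]
and the oscillating terms are defined by
\[
\frac{\|\Theta(t)\widehat z_0\|}{\|\Theta(t)\widehat y_0\|}
=\OSF(y_0,\widehat z_0)\,\OT(t,y_0,\widehat z_0),\qquad
\frac{\|\Theta(t)\|}{\|\Theta(t)\widehat y_0\|}=\OSF(y_0)\,\OT(t,y_0).
\]
These two quotients are the \emph{asymptotic condition numbers}
$K_\infty(t,y_0,\widehat z_0)$ and $K_\infty(t,y_0)$.

\begin{proposition}\label{asym}
If $wy_0\ne0$, then $K(t,y_0)/K_\infty(t,y_0)\to1$ as $t\to+\infty$, and
\begin{equation}\label{OTy}
\OT(t,y_0)^2=\frac{1-W^2}{2}\cdot
\frac{f(\Omega(t))}{p_V\bigl(\Omega(t)+2(\gamma(y_0)-\theta)\bigr)}.
\end{equation}
If also $w\widehat z_0\ne0$, then
$K(t,y_0,\widehat z_0)/K_\infty(t,y_0,\widehat z_0)\to1$, and
\begin{equation}\label{OTyz}
\OT(t,y_0,\widehat z_0)^2=
\frac{p_V\bigl(\Omega(t)+2(\gamma(\widehat z_0)-\theta)\bigr)}
{p_V\bigl(\Omega(t)+2(\gamma(y_0)-\theta)\bigr)}.
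\end{equation}
\end{proposition}

\begin{proof}
Since $p_V\ge1-V>0$, formula \eqref{vec} shows that $\|\Theta(t)u\|$ stays away from
zero when $wu\ne0$. Therefore so does $\|\Theta(t)\|$, and the limits follow from
\eqref{expansion}. The two formulas follow from Proposition~\ref{normprop}.
\end{proof}

\section{The functions $M_{g,h}$, $m_{g,h}$ and $f$}\label{functions}

In this section, $V$ and $W$ are arbitrary numbers in $[0,1)$.

\subsection{The functions $M_{g,h}$ and $m_{g,h}$}

\begin{definition}
A \emph{peak function} is a continuous, positive, even and $2\pi$-periodic function
on $\R$ that is non-increasing on $[0,\pi]$. It is \emph{strict} if it is strictly
decreasing on $[0,\pi]$. For peak functions $g$ and $h$, and $\beta\in\R$, let
\[
M_{g,h}(\beta):=\max_{x\in\R}\frac{g(x)}{h(x+\beta)},\qquad
m_{g,h}(\beta):=\min_{x\in\R}\frac{g(x)}{h(x+\beta)}.
\]
\end{definition}

For instance, $p_V$ is a peak function, and it is strict if $V>0$.

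\begin{lemma}\label{circle}
Let $g$ and $h$ be peak functions. Then $M_{g,h}$ and $m_{g,h}$ are continuous,
positive, even and $2\pi$-periodic, and
\[
M_{g,h}(\pi)=\frac{g(0)}{h(\pi)},\qquad m_{g,h}(\pi)=\frac{g(\pi)}{h(0)}.
\]
On $[0,\pi]$, $M_{g,h}$ is non-decreasing and $m_{g,h}$ is non-increasing. Both are
strictly monotonic there if $g$ and $h$ are strict.
\end{lemma}

\begin{proof}
Since $m_{g,h}(\beta)=1/M_{h,g}(-\beta)$, it is enough to treat $M=M_{g,h}$.
Positivity and periodicity are clear. Continuity follows from the uniform continuity
of the quotient, and evenness from the substitution $x\mapsto-x$. For $\beta=\pi$,
the point $x=0$ both maximizes the numerator and minimizes the denominator.

Now let $0\le\beta<\beta'\le\pi$, and let the maximum $M(\beta)$ be attained at
$\xi$. Let $x,y\in[0,\pi]$ be the distances of $\xi$ and $\xi+\beta$ from
$2\pi\mathbb Z$. Then $M(\beta)=g(x)/h(y)$, and $y\le x+\beta$ by the triangle
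inequality. Put
\[
x':=\min\{x,\pi-\beta'\},\qquad y':=x'+\beta'=\min\{x+\beta',\pi\}.
\]
We have $0\le x'\le x$ and $y\le y'\le\pi$, so
\[
M(\beta')\ge\frac{g(x')}{h(y')}\ge\frac{g(x)}{h(y)}=M(\beta).
\]
Finally, $(x',y')\ne(x,y)$, because $y'-x'=\beta'>y-x$. So the second inequality is
strict when $g$ and $h$ are strict.
\end{proof}

\subsection{The function $f$}

\begin{lemma}\label{parabola}
The function $f$ in \eqref{pf} is a peak function, with
\begin{equation}\label{fends}
f(0)=\frac{1+V}{1-W},\qquad
f(\pi)=\max\left\{\frac{1-V}{1-W},\ \frac{1+V}{1+W}\right\}.
\end{equation}
It is strict if $VW>0$ and constant if $VW=0$. Moreover, for $x\in\R$ and $s=1/f(x)$,
\begin{equation}\label{identity}
2W\,\frac{p_V(x)}{f(x)}=P(s):=(1-V^2)s^2-2(1-W)s+1-W^2.
\end{equation}
\end{lemma}

\begin{proof}
Since $1-W\cos\alpha=p_W(\alpha+\pi)$, we have $f(x)=M_{p_V,p_W}(\pi-x)$. By
Lemma~\ref{circle}, $f$ is a peak function, it is strict if $VW>0$, and $f(0)$ is as
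stated. For $x=\pi$, the quotient in \eqref{pf} is
$(1-V\cos\alpha)/(1-W\cos\alpha)$. This is monotonic in $\cos\alpha$, so its maximum
is attained at $\cos\alpha=1$ or $\cos\alpha=-1$. If $VW=0$, then $f(0)=f(\pi)$, and
$f$ is constant.

By the definition of $s$, we have $s(1+V\cos(x+\alpha))\le1-W\cos\alpha$ for all
$\alpha$, with equality for some $\alpha$. That is,
\[
1-s=\max_{\alpha\in\R}\re\bigl(\e^{\ii\alpha}(sV\e^{\ii x}+W)\bigr)
=|sV\e^{\ii x}+W|.
\]
Squaring gives $2sVW\cos x=(1-s)^2-s^2V^2-W^2$. Add $2Ws$ to both sides to obtain
\eqref{identity}.
\end{proof}

\section{The oscillating terms}\label{terms}

We keep the assumptions of Subsection~\ref{setting}. Note that $\Omega(t)$ takes
every real value as $t$ varies in $\R$.

\subsection{The oscillating term $\OT(t,y_0,\widehat z_0)$}

Define
\[
G^{\max}_V(\gamma):=\sqrt{M_{p_V,p_V}(2\gamma)},\qquad
G^{\min}_V(\gamma):=\sqrt{m_{p_V,p_V}(2\gamma)},\qquad\gamma\in\R.
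\]

\begin{theorem}[{\cite[Theorems 20 and 21]{M1}}]\label{directional}
If $wy_0\ne0$ and $w\widehat z_0\ne0$, then, with
$\gamma=\gamma(\widehat z_0)-\gamma(y_0)$,
\[
\max_{t\in\R}\OT(t,y_0,\widehat z_0)=G_V^{\max}(\gamma),\qquad
\min_{t\in\R}\OT(t,y_0,\widehat z_0)=G_V^{\min}(\gamma).
\]
Both functions of $\gamma$ are even and $\pi$-periodic. On $[0,\pi/2]$, $G_V^{\max}$
increases from $1$ to $\sqrt{(1+V)/(1-V)}$, and $G_V^{\min}$ decreases from $1$ to
$\sqrt{(1-V)/(1+V)}$. The monotonicity is strict if $V>0$, and both functions are
identically $1$ if $V=0$.
\end{theorem}

\begin{proof}
By \eqref{OTyz}, $\OT(t,y_0,\widehat z_0)^2=p_V(x)/p_V(x-2\gamma)$, where $x$ runs
over $\R$ together with $t$. For $\gamma=0$, this quotient is identically $1$.
Everything else is Lemma~\ref{circle} with $g=h=p_V$.
\end{proof}

\subsection{The oscillating term $\OT(t,y_0)$}

Write $M=M_{f,p_V}$ and $m=m_{f,p_V}$. These are the functions $H^{\max}_{VW}$ and
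$H^{\min}_{VW}$ of \cite{M1}. As there, define
\[
G^{\max}_{VW}(\gamma):=\sqrt{\frac{1-W^2}2\,M(2\gamma)},\qquad
G^{\min}_{VW}(\gamma):=\sqrt{\frac{1-W^2}2\,m(2\gamma)},\qquad\gamma\in\R,
\]
and
\[
Q:=\frac{V(1+W)}{2W},
\]
with $Q:=+\infty$ if $W=0$. (If $V=W=0$, any other value of $Q$ gives the same result
below.)

\begin{theorem}[{\cite[Theorems 23 and 24]{M1}}]\label{main}
If $wy_0\ne0$, then
\begin{equation}\label{extremes}
\max_{t\in\R}\OT(t,y_0)=G^{\max}_{VW}(\gamma(y_0)-\theta),\qquad
\min_{t\in\R}\OT(t,y_0)=G^{\min}_{VW}(\gamma(y_0)-\theta).
\end{equation}
For all $V,W\in[0,1)$, the functions $G^{\max}_{VW}$ and $G^{\min}_{VW}$ are even and
$\pi$-periodic. They are constant if $VW=0$. If $VW>0$, then $G^{\max}_{VW}$ is
strictly increasing and $G^{\min}_{VW}$ is strictly decreasing on $[0,\pi/2]$. In
either case, their extreme values are
\begin{align*}
\max G^{\max}_{VW}=G^{\max}_{VW}(\pi/2)&=\sqrt{\frac{(1+V)(1+W)}{2(1-V)}},\\
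\min G^{\max}_{VW}=G^{\max}_{VW}(0)&=
\begin{cases}
\sqrt{\dfrac{(1-V^2)(1+W)}{2(1-QV)}}&\text{if }Q\le1,\\[3mm]
\sqrt{\dfrac{(1+V)(1-W)}{2(1-V)}}&\text{if }Q\ge1,
\end{cases}\\
\max G^{\min}_{VW}=G^{\min}_{VW}(0)&=\sqrt{\frac{1+W}2},\\
\min G^{\min}_{VW}=G^{\min}_{VW}(\pi/2)&=
\begin{cases}
\sqrt{\dfrac{(1-V)(1+W)}{2(1+V)}}&\text{if }V\le W,\\[3mm]
\sqrt{\dfrac{1-W}2}&\text{if }V\ge W.
\end{cases}
\end{align*}
\end{theorem}

\begin{proof}
The equalities \eqref{extremes} follow from \eqref{OTy}. By Lemma~\ref{parabola}, we
may apply Lemma~\ref{circle} with $g=f$ and $h=p_V$. This gives the evenness, the
periodicity and the monotonicity, which is strict if $VW>0$. If $VW=0$, then $f$ is
constant, and hence so are $M$ and $m$. It remains to evaluate $M$ and $m$ at $\pi$
and at $0$. Multiplying the results by $(1-W^2)/2$ and taking square roots gives the
four formulas.

\smallskip
\emph{The values at $\pi$.} By Lemma~\ref{circle} and \eqref{fends},
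\begin{align*}
M(\pi)&=\frac{f(0)}{1-V}=\frac{1+V}{(1-V)(1-W)},\\
m(\pi)&=\frac{f(\pi)}{1+V}=\max\left\{\frac{1-V}{(1+V)(1-W)},\ \frac1{1+W}\right\}.
\end{align*}
The first entry in the maximum is at least the second exactly when $V\le W$.

\smallskip
\emph{The values at $0$.} These are the extreme values of $f/p_V$. If $W=0$, then
$f\equiv1+V$, so $M(0)=(1+V)/(1-V)$ and $m(0)=1$, as required.

Let $W>0$. By \eqref{identity}, $f(x)/p_V(x)=2W/P(s)$ with $s=1/f(x)$. The parabola
$P$ opens upwards and has its vertex at
\[
s_*=\frac{1-W}{1-V^2}.
\]
So $f/p_V$ is smallest where $s$ is farthest from $s_*$, and largest where $s$ is
nearest to $s_*$. By \eqref{fends}, the range of $s$ is the interval
\[
I=\left[\frac1{f(0)},\frac1{f(\pi)}\right]
=\left[(1-V)s_*,\ \min\left\{(1+V)s_*,\ \frac{1+W}{1+V}\right\}\right].
\]
No point of $I$ is farther from $s_*$ than the left endpoint. Hence
\[
m(0)=\frac{f(0)}{p_V(0)}=\frac1{1-W}.
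\]
To find the nearest point, observe that
\[
\frac{1+W}{1+V}-s_*=\frac{2W(1-Q)}{1-V^2}.
\]
If $Q\le1$, then $s_*\in I$. Since
$P(s_*)=1-W^2-\frac{(1-W)^2}{1-V^2}=\frac{2W(1-W)(1-QV)}{1-V^2}$, we get
\[
M(0)=\frac{2W}{P(s_*)}=\frac{1-V^2}{(1-W)(1-QV)}.
\]
If $Q\ge1$, then the right endpoint of $I$ is $1/f(\pi)=(1+W)/(1+V)\le s_*$, and it
is the nearest point. Hence
\[
M(0)=\frac{f(\pi)}{p_V(\pi)}=\frac{1+V}{(1+W)(1-V)}.\qedhere
\]
\end{proof}

\subsection{How the extreme values depend on $y_0$}

With $a$ and $b$ as in \eqref{ab}, the angle $\gamma(y_0)-\theta$ is an argument of
$a^Ty_0+\ii\,b^Ty_0$. By evenness and periodicity, it can be replaced in
\eqref{extremes} by
\[
\arctan\frac{|b^Ty_0|}{|a^Ty_0|}\in\left[0,\frac\pi2\right],
\]
read as $\pi/2$ when $a^Ty_0=0$. Every value in this interval occurs for some $y_0$.
Theorem~\ref{main} therefore says that the ranges of the functions
$t\mapsto\OT(t,y_0)$, for $wy_0\neq0$, are nested intervals that grow with this
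angle. The range is smallest when $y_0$ is orthogonal to $b$, and largest when $y_0$
is orthogonal to $a$. If $VW>0$, these are the only extremal initial values.

\subsection{An example}

Take
\[
A=\begin{bmatrix}0&-2\\ 1/2&0\end{bmatrix},\qquad \lambda=\ii,\qquad
v=\begin{bmatrix}2\\-\ii\end{bmatrix},\qquad
w=\tfrac14\begin{bmatrix}1&2\ii\end{bmatrix}.
\]
Then $V=W=3/5$, $Q=4/5$ and $\theta=\pi/2$. The case $V=W$ is one of those reached in
\cite{M1} by a limit. Since $n=2$, there is no remainder in \eqref{expansion}, and
$K=K_\infty$. Theorem~\ref{main} gives the following exact ranges as $t$ varies.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{|c|c|c|c|c|}
\hline
y_0&|\gamma(y_0)-\theta|&\OSF(y_0)&\OT(t,y_0)&K(t,y_0)\\
\hline
(0,1)&0&\sqrt5/2&[\,2/\sqrt5,\ 8/\sqrt{65}\,]&[\,1,\ 4/\sqrt{13}\,]\\
\hline
(1,0)&\pi/2&\sqrt5&[\,1/\sqrt5,\ 4/\sqrt5\,]&[\,1,\ 4\,]\\
\hline
\end{array}
\]

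\section{Conclusion}\label{conclusion}

We have reproved Maset's description of the extreme values of both oscillating terms,
in the Euclidean norm, for a real ODE \eqref{ode} whose rightmost eigenvalues are one
complex conjugate pair with a single Jordan block of maximum order. The proof covers
all $V,W\in[0,1)$ and has two ingredients.
\begin{itemize}
\item Lemma~\ref{circle} gives the monotonicity. It is applied first to $p_V$ and
$p_W$, which shows that $f$ is a peak function, and then to $f$ and $p_V$. Only the
shape of the cosine matters here.
\item The identity \eqref{identity} gives the values at the angle $0$. It also
explains the threshold $Q=1$, at which the vertex of the parabola leaves the range
of $1/f$.
\end{itemize}
The finite-time estimates in \cite[Section 6]{M1} are a separate matter and have not
been considered here.

\end{document}
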